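# The worst-case complexity of stochastic line search with feedback for minimizing finite sums

Claude

*Autonomous unpublished manuscript*

## Abstract

Bajović, Jakovetić, Krejić and Krklec Jerinkić proposed a master-worker line search method for finite sums in which the activation probability of the workers moves among $m$ levels in response to the observed progress. They proved that every run eventually uses the full sample. They left open whether the time at which this happens is uniformly bounded, and what the complexity of the method is. We show that, under their assumptions and with the activations as the only source of randomness, the time is uniformly bounded.

For Lipschitz continuous component gradients and gradient-related directions, we then bound the number of subsampled iterations in every run by a tower of $2m-4$ exponentials of a polynomial in the initial gap $\Delta$. A gradient of norm $\tau\le1$ is reached within $O(\tau^{-2})$ times this many iterations. The height $2m-4$ is exact, even in expectation, for steepest descent with a class of admissible parameters. With high probability the bound is polynomial in $\Delta$. For strongly convex components, standard error measures and geometrically decaying nonmonotonicity, every run reaches an optimality gap $\tau$ in $O(\Delta\log\Delta+\log(1/\tau))$ iterations. Finally, two additional feedback tests reduce the nonconvex bounds to $O(\Delta)$ and $O(\Delta\tau^{-2})$ in every run, without assuming bounded iterates or similar components.

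**Key words:** Variable sample methods; Worst-case complexity; Nonmonotone line search; Non-convex cost functions; Feedback.

## 1 Introduction

We study the problem

$$\min_{x\in\mathbb R^n} f(x):=\frac1N\sum_{i=1}^N f_i(x), \tag{1}$$

where the components are smooth and bounded from below, and each is held by a different worker. Variable sample size methods save work by replacing $f$ with an average over a subset of the components for as long as that average gives useful steps.

Rules that let the sample both grow and shrink were developed by Bastin, Cirillo and Toint [2] for trust regions, and by Krejić and Krklec Jerinkić [11, 12] for line searches. The method of Bajović, Jakovetić, Krejić and Krklec Jerinkić [1] controls the sample through one broadcast probability $p_k$. Theorem 3.1 of [1] states that every infinite run $\omega$ has an index $\bar k(\omega)$ from which $p_k=1$. Stationarity of the accumulation points of bounded runs follows from it. Two questions are left open there: whether $\bar k$ is bounded uniformly in $\omega$, and how to estimate the time needed to reach the full sample, and hence the total complexity. The rate given in [1] concerns the expected gap for strongly convex components, and it restricts the smallest activation probability.

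Complexity bounds are known for other adaptive rules. Bellavia, Krejić and Morini [3] obtain an $O(\tau^{-2})$ bound for an inexact restoration method whose iterates are assumed to lie in a compact set; see also [4]. Gonçalves and Grapiglia [8] obtain deterministic bounds using a bounded level set and exact values of $f$ at every iteration. Mohr and Stein [13] prove that their method reaches the full sample, and they evaluate $f$ at bounded intervals to ensure this. Paquette and Scheinberg [14] bound the expected complexity under probabilistic accuracy conditions. None of these analyses applies to [1], where a subsample can carry the iterate far away while the components that it omits grow unobserved.

Our results are as follows. Let $\Delta$ bound the initial component values, measured from a common lower bound, and let $m$ be the number of allowed probabilities. Write

$$\mathrm{tow}_0(t)=t,\qquad \mathrm{tow}_{i+1}(t)=2^{\mathrm{tow}_i(t)}.$$

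In asymptotic statements $\Delta$ is large, $\tau$ is small, and all other constants are fixed.

1. Under the assumptions of [1, Theorem 3.1], with no randomness besides the activations, the method has only finitely many possible runs. Hence $\bar k$ is uniformly bounded (Theorem 3.1).
2. With Lipschitz component gradients and gradient-related directions, every run has at most $\mathrm{tow}_{2m-4}(\Delta^{O(1)})$ subsampled iterations. At most $O(\tau^{-2})$ times as many iterates have $\|\nabla f\|>\tau$. With probability $1-\delta$, the tower can be replaced by a polynomial in $\Delta$ whose degree is polynomial in $1/\delta$ (Theorem 3.2).
3. Suppose in addition that the components are strongly convex, the nonmonotonicity decays geometrically, and the error measure at $p=1$ is always zero or bounded away from zero. Then every run reaches an optimality gap $\tau$ in $O(\Delta\log\Delta+\log(1/\tau))$ iterations, for any smallest activation probability (Theorem 3.3).
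4. The height $2m-4$ is exact, even for expected values, and the degree in item 2 must grow as a power of $1/\delta$. This is shown for steepest descent in dimension one, with bounded decrease thresholds and parameters satisfying condition C4 below (Theorem 3.4).
5. With two more feedback tests, every run has $O(\Delta)$ subsampled iterations. If $\nabla f$ is Lipschitz and the directions are gradient-related, it has $O(\Delta\tau^{-2})$ iterates with $\|\nabla f\|>\tau$ (Theorem 3.5).

We count iterations throughout. We claim no improvement on the component-gradient counts of variance-reduced methods such as [7].

**Paper organization.** Section 2 states the method and the assumptions. Section 3 contains the upper bounds, the lower bounds and the modified method. Section 4 concludes.

## 2 Model and algorithm

**A 1.** *Each $f_i$ is continuously differentiable and bounded from below.*

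After adding a common constant, we take $f_i\ge0$. For $S\subseteq\{1,\dots,N\}$, let $f_S$ be the average of the $f_i$ with $i\in S$. We put $f_\emptyset=0$, in agreement with formula (12) of [1]. The sample at iteration $k$ is $\mathcal N_k$. We write

$$g_k=\nabla f_{\mathcal N_k}(x_k),\qquad M_k=\max_i f_i(x_k),$$

and $\Delta$ is any number with $M_0\le\Delta$.

The control parameter takes values in a set $\Pi$ of *levels* $0<\pi_1<\dots<\pi_m=1$, where $m\ge2$. To *draw* a sample at level $p$ is to activate each worker with probability $p$, independently of the other workers and of the past.

The method uses constants $\beta,\eta,\nu_1\in(0,1)$, a deterministic sequence $e_k$, error measures $\varepsilon_k:\Pi\to[0,\infty)$, and parameters $\theta_k,\gamma_k$. The conditions imposed in [1] are the following, with deterministic $\tilde e,\kappa,\theta,\gamma$.

**C 1.** *$e_k>0$ and $\sum_k e_k\le\tilde e<\infty$.*

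**C 2.** *$\varepsilon_k(p)\ge\kappa>0$ for every level $p<1$.*

**C 3.** *$\theta_k\ge\theta>0$ and $\gamma_k\ge\gamma>0$.*

The two error measures proposed in [1] are $1-p$ and a multiple of $\sigma_k/\sqrt{pN}$, with $\kappa$ added to the latter as a safeguard. Here $\sigma_k$ is the standard deviation of the values $f_i(x_k)$, $i\in\mathcal N_k$. The following statement combines Algorithms 1–3 of [1].

**ALGORITHM 1.**

**S0** Set $p_0=p_0^{\min}=\pi_1$ and $[F_0]_j=\infty$ for all $j$. Draw $\mathcal N_0$ at level $p_0$. Repeat S1–S4 for $k=0,1,\dots$

**S1** Choose $d_k$ with $d_k^Tg_k<0$, or $d_k=0$ if $g_k=0$. Let $\alpha_k$ be the largest of $1,\beta,\beta^2,\dots$ such that

$$f_{\mathcal N_k}(x_k+\alpha_kd_k)\le f_{\mathcal N_k}(x_k)+\eta\alpha_kd_k^Tg_k+e_k. \tag{2}$$

Set $x_{k+1}=x_k+\alpha_kd_k$ and $dm_k=-\alpha_kd_k^Tg_k$.

**S2** Let $\underline p_k$ be the least level that is at least $p_k^{\min}$. If $p_k<p_k^{\min}$, set $p_{k+1}=\underline p_k$. Otherwise choose $p_{k+1}$ as follows.

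- If $dm_k=\varepsilon_k(p_k)$, take $p_k$.
- If $dm_k>\varepsilon_k(p_k)$, take the largest level $\pi\in[p_k^{\min},p_k]$ with $dm_k\le\varepsilon_k(\pi)$, or $\underline p_k$ if there is none.
- If $\nu_1\varepsilon_k(p_k)\le dm_k<\varepsilon_k(p_k)$, take the least level $\pi\ge p_k$ with $dm_k\ge\varepsilon_k(\pi)$, or $1$ if there is none.
- If $dm_k<\nu_1\varepsilon_k(p_k)$, take $1$.

**S3** If $p_{k+1}=p_k$, keep the sample. Otherwise draw $\mathcal N_{k+1}$ at level $p_{k+1}$.

**S4** If $p_k<p_{k+1}=\pi_j$, set $[F_{k+1}]_j=\min\{[F_k]_j,f_{\mathcal N_{k+1}}(x_{k+1})\}$. If, in addition, $[F_k]_j-f_{\mathcal N_{k+1}}(x_{k+1})<\theta_k$, set $p_{k+1}^{\min}=\min\{1,p_k^{\min}+\gamma_k\}$. Quantities that are not updated keep their values.

We use three conventions.

- The first test in S2 is printed in [1] as $p_k\le p_k^{\min}$. We read it as strict, as the proof there requires, since otherwise $p_k$ could never leave $\pi_1$.
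- We omit the stopping test, which can only truncate a run at a stationary point of $f$.
- As in [1], an outcome is a sequence of samples. The quantities $d_k,\varepsilon_k,\theta_k,\gamma_k$ are determined by the samples drawn so far.

We shall estimate

$$\bar k=\min\{k:\ p_l=1\text{ for all }l\ge k\},\qquad K=\#\{k:\ p_k<1\},$$

$$T_\tau=\min\{k:\ \|\nabla f(x_k)\|\le\tau\},\qquad I_\tau=\#\{k:\ \|\nabla f(x_k)\|>\tau\}.$$

The iterations counted by $K$ are called *subsampled*. Clearly $K\le\bar k$ and $T_\tau\le I_\tau$.

## 3 Convergence analysis

We first prove uniform boundedness, which needs no Lipschitz condition. We then derive explicit bounds, show that the nonconvex ones are sharp, and modify the safeguard.

### 3.1 Asymptotic analysis

A *phase* is a maximal interval of iterations on which $p_k$ is constant. The sample is fixed during a phase. Iteration $k$ is an *increase* to level $\pi_j$ if $p_k<p_{k+1}=\pi_j$. An increase is

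- an *opening* if the record $[F_k]_j$ is infinite;
- a *failure* if $[F_k]_j-f_{\mathcal N_{k+1}}(x_{k+1})<\theta_k$;
- a *success* otherwise.

Put $G=\lceil1/\gamma\rceil+1$.

**Lemma 3.1.** *Let A1 and C1–C3 hold. Every run has the following properties.*

*(a) There are at most $m-1$ openings and at most $G$ failures. A level opened at iteration $k$ has at most $M_{k+1}/\theta$ successes.*

*(b) The number of phases is finite. If $M_k\le\bar M$ for all $k$, it is at most $m\,(m+G+(m-1)\bar M/\theta)$.*

*(c) If $l$ belongs to the phase that starts at $k$, then*

$$f_{\mathcal N_k}(x_{l+1})+\eta\sum_{i=k}^{l}dm_i\le f_{\mathcal N_k}(x_k)+\tilde e\le M_k+\tilde e. \tag{3}$$

*If $p_k<1$, any iteration with $dm_l<\kappa$ ends this phase, and the phase has at most $1+(M_k+\tilde e)/(\eta\kappa)$ iterations.*

*(d) If $\varepsilon_k(1)=0$ for all $k$, every finite phase at level $1$ has one iteration, and $\bar k\le2K$.*

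**Proof.** (a) Each of $\pi_2,\dots,\pi_m$ is opened at most once. If failure number $\lceil1/\gamma\rceil$ occurs at iteration $k$, then $p_{k+1}^{\min}=1$. Step S2 always gives $p_{l+1}\ge p_l^{\min}$, so only iteration $k+1$ can be a further increase. A record opened at $k$ starts at a value at most $M_{k+1}$. It never increases, stays nonnegative, and drops by at least $\theta$ at each success.

(b) The level only decreases between increases. A run with $u$ increases therefore has at most $m(u+1)$ phases. Now apply (a).

(c) Summing (2) gives (3). If $p_l<1$ and $dm_l<\kappa$, then $dm_l<\varepsilon_l(p_l)$, and S2 gives $p_{l+1}>p_l$. The length bound follows from (3).

(d) If $p_k=p_{k+1}=1$, then $dm_k=0$ or $\underline p_k=1$. In the first case $x_k$ is stationary, and neither the iterate nor the level changes again. In the second case the level can never decrease. So the phase is infinite in both cases. Since each finite phase at level $1$ is followed by a subsampled iteration, $\bar k\le2K$. ■

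The next proof uses König's lemma [10]: an infinite rooted tree in which every node has finitely many children has an infinite branch. Its use to bound finitely branching computations is classical.

**Theorem 3.1.** *Let A1 and C1–C3 hold, and fix the problem, $x_0$ and the rules that determine $d_k,\varepsilon_k,\theta_k,\gamma_k$ from the samples drawn so far. Then Algorithm 1 has only finitely many possible runs, and*

$$\sup_\omega\bar k(\omega)<\infty .$$

**Proof.** By Lemma 3.1(b), every run has a last phase. This phase is infinite, so by Lemma 3.1(c) its level is $1$. Thus $\bar k$ is finite in every run.

Form a tree whose root is the empty sequence. Its other nodes are the sequences $(S_1,\dots,S_u)$ that occur as the samples of the first $u$ phases of some run. A node determines these phases completely, including whether the last of them ends. It has at most $2^N$ children.

An infinite branch would define an execution of S0–S4 with infinitely many phases. Conditions C2 and C3 would hold at every iteration of this execution, because each initial segment belongs to an actual run. This contradicts Lemma 3.1(b), whose proof is deterministic. Hence the tree is finite. Every run is determined by a leaf, so there are finitely many runs. ■

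### 3.2 Non-asymptotic analysis

Explicit bounds need quantitative assumptions. The following two are weaker than those used in Section 3.2 of [1].

**A 2.** *There are constants $0<c\le R$ such that $d_k^Tg_k\le-c\|g_k\|^2$ and $\|d_k\|\le R\|g_k\|$ in every run.*

**A 3.** *Each $\nabla f_i$ is $L$-Lipschitz continuous.*

By the descent lemma, (2) holds for every step size up to $2(1-\eta)c/(LR^2)$. Together with $\alpha_k\le1$, this gives

$$dm_k\ge a\|g_k\|^2,\qquad \|x_{k+1}-x_k\|^2\le\frac{R^2}{c}\,dm_k,\qquad a:=c\min\Big\{1,\frac{2\beta(1-\eta)c}{LR^2}\Big\}. \tag{4}$$

Since $f_i\ge0$, we also have $\|\nabla f_i\|^2\le2Lf_i$. The descent lemma then gives $f_i(y)\le2f_i(x)+L\|y-x\|^2$, so

$$M_l\le2M_k+L\|x_l-x_k\|^2\qquad\text{for all }k,l. \tag{5}$$

The component values may grow in every phase. The next lemma shows that this growth compounds only through increases at which the record does not control them. We write $\varphi^i$ for the $i$-fold composition of $\varphi$.

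**Lemma 3.2.** *Fix a run and numbers $Z_k\ge1$. Let $\varphi$ be nondecreasing on $[1,\infty)$ with $\varphi(z)\ge z$. Designate some increases other than openings as* tame*, and suppose that:*

*(i) $Z_{l+1}\le\varphi(Z_k)$ whenever $l$ belongs to the phase that starts at $k$;*

*(ii) $Z_{k+1}\le\varphi(Z_{k'+1})$ whenever $k$ is a tame increase to a level opened at $k'$.*

*If at most $b$ of the increases before iteration $k$ are not tame, then*

$$\max\{Z_k,Z_{k+1}\}\le\varphi^{(m+1)(b+1)}(Z_0).$$

**Proof.** Let $k_0=0$, and let $k_u-1$ be the $u$-th increase, with $k_u=\infty$ if there is none. Let $b_u$ count the non-tame increases among the first $u$. The iterations $k_u\le k<k_{u+1}$ form at most $m$ phases. For these iterations, (i) gives

$$\max\{Z_k,Z_{k+1}\}\le\varphi^m(Z_{k_u}). \tag{6}$$

We claim that $Z_{k_u}\le\varphi^{(m+1)b_u+1}(Z_0)$, and that the final $+1$ can be omitted if $u=0$ or the $u$-th increase is not tame. The case $u=0$ is trivial.

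If the $u$-th increase is not tame, then $b_u=b_{u-1}+1$, and (6) and induction give the exponent $m+(m+1)b_{u-1}+1=(m+1)b_u$. If it is tame, apply (ii) and the stronger form of the claim at the corresponding opening, which is not tame.

The claim and (6) prove the lemma. ■

Define $D=(1+\tilde e)/\eta$ and

$$A=\max\Big\{2+\Big(1+\frac{LR^2}{c}\Big)D\Big(1+\frac D\kappa\Big),\ ND,\ \frac1\theta,\ m\Big\},\qquad \Phi(\lambda)=\big[A(1+\Delta)\big]^{2^{(m+1)(m+\lambda)}}.$$

For fixed $\lambda$, the quantity $\Phi(\lambda)$ grows polynomially in $\Delta$.

**Theorem 3.2.** *Let A1–A3 and C1–C3 hold. Then Algorithm 1 satisfies*

$$K\le\Gamma\qquad\text{and}\qquad I_\tau\le\Gamma\Big(1+\frac1{a\tau^2}\Big)\quad\text{for all }\tau>0 \tag{7}$$

*in each of the following senses:*

*(a) in every run, with $\Gamma=\mathrm{tow}_{2m-4}\big(\Phi(G)^3\big)$;*

*(b) with probability at least $1-\delta$, for any $\delta\in(0,1)$, with $\Gamma=\Phi(\lambda_\delta)^3$ and $\lambda_\delta=\frac2{\pi_2}\big(G+\ln\frac1\delta\big)$.*

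*In particular, $\nabla f(x_k)\to0$ in every run, bounded or not. If $\varepsilon_k(1)=0$ for all $k$, then also $\bar k\le2\Gamma$ in both senses.*

**Proof.** Put $Z_k=A(1+M_k)$ and $\varphi(z)=z^2$.

*Step 1: one phase at most squares $Z_k$.* Let $l$ belong to the phase that starts at $k$. By (3), the sum of the $dm_i$ over this phase is at most $D(1+M_k)\le Z_k$.

If $p_k<1$, the phase has at most $(1+D/\kappa)(1+M_k)\le Z_k$ iterations. The Cauchy–Schwarz inequality and (4) give

$$\|x_{l+1}-x_k\|^2\le\frac{R^2}{c}D\Big(1+\frac D\kappa\Big)(1+M_k)^2,$$

and (5) yields $1+M_{l+1}\le A(1+M_k)^2$.

If $p_k=1$, then $1+M_{l+1}\le1+Nf(x_{l+1})\le1+N(M_k+\tilde e)\le ND(1+M_k)$.

In both cases $Z_{l+1}\le Z_k^2$, which is hypothesis (i) of Lemma 3.2.

*Step 2: reduction to a count.* Call an increase $k$ to level $\pi_j$ *exposed* if

$$M_{k+1}>N[F_k]_j,$$

and let $\Lambda$ be the number of exposed increases. Openings are never exposed. Call an increase tame if it is neither exposed nor an opening.

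If $k$ is tame and its level was opened at $k'$, then $M_{k+1}\le N[F_k]_j\le NM_{k'+1}$. Hence $Z_{k+1}\le NZ_{k'+1}\le Z_{k'+1}^2$, which is hypothesis (ii). Since there are at most $m-1$ openings, Lemma 3.2 gives

$$\max\{Z_k,Z_{k+1}\}\le\Phi(\lambda)\quad\text{if at most }\lambda\text{ exposed increases precede }k. \tag{8}$$

Take $\lambda\ge\max\{\Lambda,G\}$ and write $\Phi=\Phi(\lambda)$. Then $M_k/\theta\le Z_k\le\Phi$ for all $k$, and $\Phi\ge\max\{m+G,m^2\}$. By Lemma 3.1(b), there are at most $m^2\Phi\le\Phi^2$ phases. Step 1 now gives $K\le\Phi^3$ and $\sum_kdm_k\le\Phi^3$.

An iteration with $p_k=1$ and $\|\nabla f(x_k)\|>\tau$ has $dm_k>a\tau^2$ by (4). Thus (7) holds with $\Gamma=\Phi(\lambda)^3$, and it remains to bound $\Lambda$.

For this we use one observation. An exposed increase is a failure whenever the new sample contains an index attaining $M_{k+1}$, because then

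$$f_{\mathcal N_{k+1}}(x_{k+1})\ge M_{k+1}/N>[F_k]_j. \tag{9}$$

*Step 3: proof of (a).* By (9), every exposed increase to level $1$ is a failure. So each exposed increase is either a failure or a success at one of the $m-2$ intermediate levels $\pi_2,\dots,\pi_{m-1}$. Define

$$\lambda_0=G,\qquad \Phi_i=\Phi(\lambda_i),\qquad \lambda_{i+1}=G+m\Phi_i.$$

We claim that, for $0\le i\le m-2$, an initial segment of the run with at most $i$ intermediate openings has at most $\lambda_i$ exposed increases.

For $i=0$, all of them are failures. For $i\ge1$, each intermediate opening $k'$ in the segment is preceded by at most $i-1$ others. By induction and (8), $M_{k'+1}/\theta\le\Phi_{i-1}$. Lemma 3.1(a) then bounds the number of exposed increases by $G+i\Phi_{i-1}\le\lambda_i$. This proves the claim, so $\Lambda\le\lambda_{m-2}$.

For $i\ge1$ we have $\Phi_i=\Phi_0^{\,2^{m(m+1)\Phi_{i-1}}}$. Since $m(m+1)\le\Phi_0\le\Phi_{i-1}$,

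$$\log_2\log_2\Phi_i^3=m(m+1)\Phi_{i-1}+\log_2(3\log_2\Phi_0)\le\Phi_{i-1}^2+\Phi_{i-1}\le\Phi_{i-1}^3.$$

Thus $\Phi_i^3\le\mathrm{tow}_2(\Phi_{i-1}^3)$, and $\Phi_{m-2}^3\le\mathrm{tow}_{2m-4}(\Phi_0^3)$.

*Step 4: proof of (b).* Whether iteration $k$ is an exposed increase is decided before $\mathcal N_{k+1}$ is drawn. So is the least index attaining $M_{k+1}$. Let $X_i$ indicate that this index is drawn at the $i$-th exposed increase, and put $X_i=1$ if there is no such increase. Then $P(X_i=1\mid X_1,\dots,X_{i-1})\ge\pi_2$, and therefore

$$E\,2^{-(X_1+\dots+X_u)}\le(1-\pi_2/2)^u.$$

If $\Lambda\ge u$, then $X_1+\dots+X_u\le G$ by (9) and Lemma 3.1(a). Markov's inequality gives $P(\Lambda\ge u)\le2^Ge^{-\pi_2u/2}$. Taking $u=\lfloor\lambda_\delta\rfloor+1$ shows that $P(\Lambda>\lambda_\delta)\le\delta$. Since $\lambda_\delta\ge G$, part (b) follows from Step 2.

The last two assertions follow from the finiteness of every $I_\tau$ and from Lemma 3.1(d). ■

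Strong convexity replaces the squaring in Step 1 by multiplication by a constant.

**A 4.** *Each $f_i$ is $\mu$-strongly convex, where, without loss of generality, $0<\mu\le\min\{1,L\}$.*

Put

$$\bar Z=(10L/\mu)^{(m+1)(2m+G)}(1+\tilde e+\Delta),\qquad \rho=\eta a\mu,$$

and note that $2\rho<1$ by (4). Let $k_e(\tau)$ be the first index from which $e_k\le\rho\tau$ always holds, and let

$$W(\tau)=\Big\lceil\frac1{2\rho}\max\Big\{0,\ln\frac{2\bar Z}{\tau}\Big\}\Big\rceil .$$

**Theorem 3.3.** *Let A1–A4 and C1–C3 hold. Suppose that either $\varepsilon_k(1)=0$ for all $k$ or $\varepsilon_k(1)\ge\kappa$ for all $k$. Then every run of Algorithm 1 satisfies*

$$\bar k\le k^*:=k_e(\eta\kappa/2)+m\big(m+G+m\bar Z/\theta\big)\big(W(\eta\kappa/2)+1\big),$$

$$f(x_k)-\min f\le\tau\qquad\text{for all }k\ge\max\{k^*,k_e(\tau)\}+W(\tau).$$

*If $e_k\to0$ R-linearly, the last threshold is $O(\Delta\log\Delta+\log(1/\tau))$. If $d_k=-g_k$ and $\eta\ge1/2$, one may take $\bar Z=4(L/\mu)(1+\tilde e+\Delta)$ throughout.*

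**Proof.** Put $Z_k=1+\tilde e+M_k$. We first show that $Z_k\le\bar Z$.

For $S\ne\emptyset$, every point $x$ lies within distance $\sqrt{2f_S(x)/\mu}$ of the minimizer of $f_S$. If $f_S(x_l)\le Z_k$, it follows that $\|x_l-x_k\|^2\le8Z_k/\mu$, and (5) gives $Z_l\le(10L/\mu)Z_k$.

Take $\varphi(z)=(10L/\mu)z$. Hypothesis (i) of Lemma 3.2 follows from (3), since an empty sample does not move the iterate. Call every success with a nonempty sample tame. At such an increase $f_{\mathcal N_{k+1}}(x_{k+1})\le M_{k'+1}$, where $k'$ is the opening of its level, so (ii) holds too. Each level has at most one success with an empty sample, because its record is then zero. Thus at most $2m-2+G$ increases are not tame, and $Z_k\le\bar Z$.

For $d_k=-g_k$ and $\eta\ge1/2$, we use instead the distance recursion familiar from stochastic Armijo methods [15]. If $\mathcal N_k\neq\emptyset$, strong convexity and (2) give

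$$g_k^T(x_k-x_0)\ge f_{\mathcal N_k}(x_k)-\Delta+\tfrac\mu2\|x_k-x_0\|^2,\qquad \alpha_k\|g_k\|^2\le2\big(f_{\mathcal N_k}(x_k)+\tilde e\big).$$

Consequently,

$$\|x_{k+1}-x_0\|^2\le(1-\alpha_k\mu)\|x_k-x_0\|^2+2\alpha_k(\Delta+\tilde e).$$

By induction, $\|x_k-x_0\|^2\le2(\Delta+\tilde e)/\mu$, and (5) gives the smaller value of $\bar Z$.

Now consider a phase with sample $S\neq\emptyset$, and write $h_k=f_S(x_k)-\min f_S$. From (2), (4) and $\|g_k\|^2\ge2\mu h_k$, we obtain $h_{k+1}\le(1-2\rho)h_k+e_k$. For $k\ge k_e(\tau)$, this implies

$$h_{k+1}-\tau/2\le(1-2\rho)(h_k-\tau/2).$$

Therefore $h_k\le\tau$ whenever $k$ is preceded in its phase by at least $W(\tau)$ iterations of index at least $k_e(\tau)$.

Take $\tau=\eta\kappa/2$, and call such an iteration $k\ge k_e(\tau)$ *late*. A late iteration has $\eta\,dm_k\le h_k+e_k<\eta\kappa$. There are three cases.

- If $p_k<1$, a late iteration ends its phase.
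- If $p_k=1$ and $\varepsilon_k(1)\ge\kappa$ for all $k$, a late iteration is followed by another in the same phase. A finite phase then has none.
- If $\varepsilon_k(1)=0$ for all $k$, a finite phase at level $1$ has one iteration, by Lemma 3.1(d).

A phase with an empty sample also has one iteration. Hence every finite phase has at most $W(\eta\kappa/2)+1$ iterations of index at least $k_e(\eta\kappa/2)$. Lemma 3.1(b) gives $\bar k\le k^*$. Applying the estimate for $h_k$ to the last phase completes the proof. ■

### 3.3 Lower bounds

We now show that the tower in Theorem 3.2 is attained. The parameters are restricted as follows.

**C 4.** *$m\ge3$, $N\ge7$, $\eta\le1/2$ and $d_k=-g_k$. There is a strictly decreasing function $\varepsilon:\Pi\to[0,\infty)$, with $\nu_1\varepsilon(\pi_1)<\varepsilon(\pi_{m-2})$, such that $\varepsilon_k=\varepsilon$ whenever $\sigma_k=1$.*

The inequality says that every intermediate level can be reached from $\pi_1$ in one move. Both error measures of [1] satisfy the requirement when $\nu_1$ is small enough.

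Fix $s\ge1$ with $s^2>\varepsilon(\pi_1)$. For $2\le j\le m-1$, fix $t_j>0$ with

$$\max\{\varepsilon(\pi_j),\nu_1\varepsilon(\pi_1)\}<t_j^2<\varepsilon(\pi_{j-1}). \tag{10}$$

Put $q=\min_{j<m}\pi_j^2(1-\pi_j)^{N-2}$.

In the construction, two functions take turns moving the iterate to the right, and each rises while the other is being sampled. Between turns, a third function supplies a new record, so that the safeguard never reacts.

A *schedule* consists of the following data.

- Integers $0=r_2<r_3<\dots<r_m=:r^*$. For $0\le r<r^*$, let $j(r)$ be the index $j$ with $r_j\le r<r_{j+1}$.
- Nondecreasing speeds $s_r$ and nondecreasing integers $\ell_r$, $r\ge0$, with $s_0=s$, $s_{r+1}\le2s_r$ and $\ell_0\ge8$. The heights $H_r=2s_r^2\ell_r$ must satisfy $H_{r+1}\le(s_r\ell_r)^2/32$.
- Values $V_r\in[s^2,H_r]$, $0\le r<r^*$, such that $\theta_k\le V_{r-1}-V_r$ is guaranteed whenever $j(r-1)=j(r)$ and $k<\sum_{i\le r}(\ell_i+2)$.

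**Lemma 3.3.** *Let C1 and C4 hold. There is $\tau_0>0$ with the following property. For every schedule and every $\tau\in(0,\tau_0]$, there is a problem with $n=1$, nonnegative components, $L=2$ and $M_0\le H_0+2$ such that*

$$P(K\ge\ell_0+\dots+\ell_r)\ge q^{2r+1}\quad(0\le r\le r^*),\qquad P\Big(T_\tau\ge\frac{H_{r^*}}{16\tau^2}\Big)\ge q^{2r^*+1}.$$

**Proof.** Let $t=\min_jt_j$. Fix a function $\psi:\mathbb R\to[0,1]$, supported in $[-t/2,t/2]$, with $1$-Lipschitz derivative and $\psi'(0)>0$. Set $\tau_0=\min\{s/2,\psi'(0)/(3N)\}$.

Put $x_0=u_0=0$ and

$$v_r=u_r+s_r\ell_r\quad(r\le r^*),\qquad w_r=v_r+t_{j(r)},\quad u_{r+1}=w_r+s\quad(r<r^*).$$

Write $v^*=v_{r^*}$. We construct nonnegative functions $\phi_1,\dots,\phi_4$ with $1$-Lipschitz derivatives.

*Step 1: prescribed data.* The *runner* of cycle $r$ is $\phi_1$ for even $r$ and $\phi_2$ for odd $r$. It has value $H_r$ at $u_r$ and derivative $-s_r$ on $[u_r,v_r-s_r]$. On $[v_r-s_r,v_r]$ its derivative changes affinely to $-t_{j(r)}$, or to $-2\tau$ if $r=r^*$. Its values on $[u_r,v_r]$ lie in $[H_r/2,H_r]$.

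We also prescribe the following.

- At $0$, the functions $\phi_2,\phi_3,\phi_4$ have value $s^2$ and derivative $0$.
- At $w_r$, the function $\phi_3$ has value $V_r$ and derivative $-s$.
- At $v^*$, the three functions other than the last runner have value $H_{r^*}/2$ and derivative $-2\tau$.

*Step 2: interpolation.* Consider a gap in $[0,v^*]$ between consecutive prescribed pieces or points of one function. For some $r$, this gap contains $(u_r,v_r)$, its end values lie in $[s^2,H_{r+1}]$, its left slope lies in $[-s,0]$, and its right slope lies in $[-2s_r,0]$. Indeed, this holds for a gap ending at $u_{r+1}$ or $w_r$, and it holds with $r=r^*$ for a gap ending at $v^*$.

On the first $s$ and the last $2s_r$ units of the gap, let the derivative be affine and vanish at the inner ends. The two inner values then lie in $[s^2/2,\,H_{r+1}+2s_r^2]$. The remaining interval has length at least $s_r\ell_r/2$. On it, a tent-shaped derivative with slopes at most $1$ in modulus produces any monotone change of size up to

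$$(s_r\ell_r)^2/16\ge H_{r+1}+2s_r^2.$$

So every gap can be filled by a nonnegative function with $1$-Lipschitz derivative.

Extend each function affinely to the left of $0$. To the right of $v^*$, keep the derivative $-2\tau$ for a length $H_{r^*}/(8\tau)$. Then bring it affinely to zero over a length $s$, and keep it zero. Each function is at least $H_{r^*}/2$ at $v^*$, and the further decrease is at most $H_{r^*}/4+s^2/2$. The functions therefore remain nonnegative.

Define

$$f_{2i-1}=\phi_i,\quad f_{2i}=\phi_i+2\quad(i=1,2,3),\qquad f_i=\phi_4\quad(i\ge7).$$

Let $X$ consist of the points $u_r+is_r$, $0\le i\le\ell_r$, and the points $w_r$, with $v^*$ removed. The points of $X\cup\{v^*\}$ are at least $t$ apart. At each $x\in X$ with $|f'(x)|\le\tau$, add $\psi(\cdot-x)$ to $f_7$. After this change, $|f'|>\tau$ on $X$, A3 holds with $L=2$, and $M_0\le H_0+2$.

*Step 3: the run.* Let $\mathcal E_r$ be the event that the first $2r+1$ draws are, in order, the pair of workers holding the runner of cycle $0$, the pair $\{5,6\}$, the pair holding the runner of cycle $1$, the pair $\{5,6\}$, and so on.

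For each of these pairs, $\sigma_k=1$ and the sampled function is some $\phi_i+1$. Its derivative is $1$-Lipschitz and $\eta\le1/2$, so $\alpha_k=1$ and $dm_k=g_k^2$.

Suppose that cycle $r$ starts at $u_r$ with $p_k=p_k^{\min}=\pi_1$, and that the draws are as listed. The first $\ell_r$ iterations have $dm_k=s_r^2>\varepsilon(\pi_1)$. They keep the level and lead to $v_r$.

If $r<r^*$, the next iteration has $dm_k=t_{j(r)}^2$. It leads to $w_r$ and, by (10), raises the level to $\pi_{j(r)}$. The new sampled value is $V_r+1$. This increase is an opening if $r=r_{j(r)}$, and it is a success otherwise, by the condition on $V_r$. So $p_k^{\min}$ does not change.

At $w_r$ we have $dm_k=s^2>\varepsilon(\pi_1)$. The iterate moves to $u_{r+1}$ and the level returns to $\pi_1$, which starts the next cycle.

All these draws take place at levels below $1$. Hence $P(\mathcal E_r)\ge q^{2r+1}$, and $K\ge\ell_0+\dots+\ell_r$ on $\mathcal E_r$.

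On $\mathcal E_{r^*}$, the run passes through $X$ and reaches $v^*$. On the following interval of length $H_{r^*}/(8\tau)$, all components have derivative $-2\tau$. Whatever the later samples are, each step there moves to the right by at most $2\tau$. This gives $T_\tau\ge H_{r^*}/(16\tau^2)$. ■

**Theorem 3.4.** *Fix $N$ and parameters of Algorithm 1 that satisfy C1–C4, and fix $\bar\theta>0$. There are constants $C,\Delta_0,\tau_0>0$ such that the following hold for all $\Delta\ge\Delta_0$ and $0<\tau\le\tau_0$.*

*(a) If always $\theta_k\le\bar\theta$, there is a problem with $n=1$, $L=2$ and $M_0\le\Delta$ for which, with $J=\lfloor\Delta/C\rfloor$,*

$$E\,K\ge\mathrm{tow}_{2m-4}(J),\qquad E\,T_\tau\ge\mathrm{tow}_{2m-4}(J)\,\tau^{-2},$$

$$P\big(K\ge J^{2^r}\big)\ge q^{2r+1}\qquad(r=0,\dots,J). \tag{11}$$

*(b) If always $\theta_k\le\bar\theta(k+1)$, there is a problem with $n=1$, $L=2$ and $M_0\le\Delta_0$ for which, with positive probability,*

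$$K\ge\mathrm{tow}_{m-3}(1).$$

**Proof.** Choose $s$ so that also $s^2\ge\bar\theta$.

(a) Take $C=130s^2$, and let $\Delta_0$ be large enough that $J\ge4$. Use the schedule

$$s_r=s,\qquad \ell_r=64J^{2^r},\qquad r_3=J,\qquad r_{j+1}=\mathrm{tow}_2(r_j)\ \ (j\ge3),\qquad V_r=s^2(r_{j(r)+1}-r).$$

Then $H_{r+1}=(s\ell_r)^2/32$ and $H_0+2\le CJ\le\Delta$. We have $r_{j(r)+1}\le J^{2^r}$, so $s^2\le V_r\le H_r$. Consecutive values $V_r$ at the same level differ by $s^2\ge\bar\theta$. Thus Lemma 3.3 applies with $r^*=\mathrm{tow}_{2m-6}(J)\ge J$, and it gives (11).

The lemma also shows that both $E\,K$ and $\tau^2E\,T_\tau$ are at least

$$q^{2r^*+1}J^{2^{r^*}}\ge\big(q^{2r^*+1}\,2^{2^{r^*}}\big)\,2^{2^{r^*}}.$$

The factor in parentheses is at least $1$ when $\Delta_0$ is large enough. The other factor equals $\mathrm{tow}_{2m-4}(J)$.

(b) Use the schedule

$$s_r=2^rs,\qquad \ell_r=256,\qquad r_{j+1}=2^{r_j}\ \ (j\ge2),\qquad V_r=258s^2\,r_{j(r)+1}\,(r_{j(r)+1}-r).$$

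Again $H_{r+1}=(s_r\ell_r)^2/32$, and $s^2\le V_r\le258s^24^r\le H_r$. If $j(r-1)=j(r)$ and $k<258(r+1)$, then

$$\theta_k\le258s^2(r+1)\le V_{r-1}-V_r.$$

Take $\Delta_0\ge512s^2+2$. Lemma 3.3 gives $K\ge r^*=\mathrm{tow}_{m-3}(1)$ with positive probability. ■

**Remark.** Under the hypotheses of (a) and with $L=2$, Theorems 3.2 and 3.4 show that the worst-case values of $\max_\omega K$ and of $E\,K$ are both $\mathrm{tow}_{2m-4}(\Delta^{\Theta(1)})$. The same holds for $T_\tau$, with an extra factor $\tau^{-2}$. By (11), a polynomial bound on $K$ that fails with probability less than $q^{2r+1}$ must have degree at least $2^r$ in $\Delta$. So the degree in Theorem 3.2(b) has to grow as a power of $1/\delta$.

Part (a) covers the choice $\theta_k=p_k$ suggested in [1]. Part (b) covers the choice $\theta_k=(k+1)p_k$ used in the experiments there, but with steepest descent in place of BFGS. The long runs are rare, so these results do not conflict with the good performance reported in [1].

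### 3.4 A modified safeguard

The construction exploits the fact that each level starts with an infinite record. A large value met at an opening can then pay for many later successes. We prevent this by keeping one account for all levels.

Choose $B\ge0$ and $\theta>0$, and put

$$\bar F=f_{\mathcal N_0}(x_0)+B,\qquad U_k=\frac\eta2\sum_{l=0}^kdm_l+\theta\,\#\{l\le k:\ p_l<1\}.$$

**ALGORITHM 2.** Run Algorithm 1 with S2 and S3 replaced as follows.

**S2′** If $f_{\mathcal N_k}(x_{k+1})+U_k\le\bar F$, perform S2. Otherwise set $p_{k+1}=1$.

**S3′** Perform S3. If $p_k<p_{k+1}=1$ and $f(x_{k+1})>\bar F$, replace $x_{k+1}$ by $x_l$, where $l$ is the least index such that $p_l,\dots,p_k$ are all below $1$.

Both tests use values that the master already receives, and neither needs $L$, $\Delta$ or $\tau$. The master stores one more point, and a replacement costs at most one more exchange with the workers.

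Returning to a stored point is the idea of the watchdog technique [6], and Mohr and Stein [13] use it for blocks of subsampled steps. Charging inexactness against function values resembles the merit function of [3]. Unlike [13], Algorithm 2 has no prescribed times for evaluating $f$.

**Theorem 3.5.** *Let A1 and C1 hold. Every run of Algorithm 2 satisfies*

$$K\le1+\frac{\Delta+B}{\theta}.$$

*If A2 also holds and $\nabla f$ is $L$-Lipschitz, then every run satisfies*

$$I_\tau\le1+\frac{\Delta+B}{\theta}+\frac{3(\Delta+B)+\tilde e}{\eta a\tau^2}\qquad\text{for all }\tau>0.$$

*No Lipschitz condition is needed on the individual components.*

**Proof.** If $k\ge1$ and $p_k<1$, the test in S2′ was passed at iteration $k-1$. Hence

$$U_{k-1}\le\bar F\le\Delta+B. \tag{12}$$

So every subsampled iteration is preceded by at most $(\Delta+B)/\theta$ others. This proves the bound on $K$.

The last subsampled iteration is $\bar k-1$, and (12) gives

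$$\sum_{l<\bar k-1}dm_l\le\frac{2(\Delta+B)}\eta .$$

We claim that $f(x_{\bar k})\le\Delta+B$. If S3′ made no replacement at iteration $\bar k-1$, then $f(x_{\bar k})\le\bar F$. Otherwise $x_{\bar k}=x_l$, where either $l=0$ or $p_{l-1}=1>p_l$. In the first case $f(x_l)\le\Delta$. In the second case the test in S2′ was passed at iteration $l-1$ with the full sample, so $f(x_l)\le\bar F$. This proves the claim.

Summing (2) from $\bar k$ onwards now gives

$$\sum_{l\ge\bar k}dm_l\le\frac{\Delta+B+\tilde e}{\eta}.$$

The two sums include every iteration with $p_l=1$. At such an iteration, (4) needs only the Lipschitz continuity of $\nabla f$. Therefore

$$\sum_{l:\,p_l=1}\|\nabla f(x_l)\|^2\le\frac{3(\Delta+B)+\tilde e}{\eta a}.$$

Counting the terms that exceed $\tau^2$ and adding $K$ completes the proof. ■

For $B=0$, the leading term is at most three times the bound $(\Delta+\tilde e)/(\eta a\tau^2)$ for the same line search on the full sample; compare [9]. For fixed $L$ and unrestricted dimension, the order $\Delta\tau^{-2}$ is optimal for first-order methods, even when all components coincide [5].

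## 4 Conclusion

The time at which the feedback method of [1] settles on the full sample is uniformly bounded when the activations are its only source of randomness. For Lipschitz component gradients and gradient-related directions, its complexity is at most a tower of height $2m-4$. This height is exact under C4 with bounded $\theta_k$. The bounds become polynomial in the initial gap with high probability, and nearly linear in it under the strong convexity hypotheses of Theorem 3.3. One account shared by all levels, together with a return step, gives the order of the full-sample method in every run.

Several questions remain. We have not determined the exact height when $\theta_k$ grows with $k$. Our lower bounds do not cover quasi-Newton directions, and we do not know whether Theorem 3.3 is sharp. Algorithm 2 has not been tested numerically.
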